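# Orderings that give an alternating two-stage method a polylogarithmic iteration count on planar meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a relaxed alternating two-stage method for $Ax=b$ in which the outer splitting changes only the diagonal of $A$, by the row-sum rule, and the inner iteration is one symmetric Gauss–Seidel step. For five-point matrices this is modified incomplete Cholesky factorization without fill, whose classical condition number bound is $O(h^{-1})$. Let $A$ be the Dirichlet graph Laplacian of a quasi-uniform mesh of size $h$ in a simple polygon, with edge weights between two positive constants. We prove that the unknowns can be ordered so that the condition number is at most a power of $\log(1/h)$. The mesh may be unstructured, and the off-diagonal entries of $A$ are left unchanged. In contrast, a symmetric method with SSOR inner steps that converges for every number of inner iterations needs at least order $h^{-1}$ sweeps, whatever the ordering. The results are asymptotic, and the constants are large.

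**Keywords**—alternating two-stage, ordering, modified incomplete Cholesky, relaxation, parallel sweep.

**Mathematics Subject Classification** 65F08, 65F10

## I. INTRODUCTION

Consider a linear system $Ax=b$ of order $n$, with an outer splitting $A=M-N$ and two inner splittings $M=P-Q=R-S$. The alternating two-stage method [1] replaces each solve with $M$ by a few pairs of solves with $P$ and $R$. Wang, Zhang and Tan [2] introduced parallel and relaxed versions, and studied conditions for convergence with any number of inner iterations. With one outer splitting, their first relaxed version is as follows.

**Algorithm 1:** Given $x_0$, $s\ge1$ and $\omega>0$, for $k=1,2,\dots$

- put $y_0=x_{k-1}$;
- for $j=1,\dots,s$, solve $Py_{j-1/2}=Qy_{j-1}+Nx_{k-1}+b$ and $Ry_j=Sy_{j-1/2}+Nx_{k-1}+b$;
- put $x_k=\omega y_s+(1-\omega)x_{k-1}$.

Only $P$ and $R$ are inverted. The iteration matrix is

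$$H_s=I-\omega B_sA,\qquad B_s=\sum_{j=0}^{s-1}(I-BM)^jB,\qquad B=R^{-1}(P+R-M)P^{-1}.\tag{1}$$

We ask how fast the simplest method of this kind can be. Let $A=D-L-L^T$ be symmetric, with $D$ diagonal and $L$ strictly lower triangular. For a diagonal matrix $X$, take

$$M=X-L-L^T,\qquad P=X-L,\qquad R=X-L^T.\tag{2}$$

Then $N$ is diagonal, the inner iteration is symmetric Gauss–Seidel, and $B=K^{-1}$ with

$$K=(X-L)X^{-1}(X-L^T).$$

We fix $X$ by requiring $K$ and $A$ to have equal row sums. If the graph of $A$ has no triangles, as for five-point schemes, $K$ is the modified incomplete Cholesky preconditioner MIC(0). In general it is the form of MIC(0) that updates only the diagonal. The ordering of the unknowns is then the only freedom left in $K$.

For five-point problems in the natural ordering, this diagonal or a small perturbation of it gives condition number $O(h^{-1})$ [3]–[6]. Other orderings are compared in [7], [8], and factors with a prescribed pattern are optimized numerically in [9]. We know of no ordering for which a better order than $h^{-1}$ has been published. Smaller condition numbers are known when the factor may couple vertices that are not neighbours, as in repeated red–black factorizations [10], [11] and sparsified or randomized Cholesky factorizations [12], [13].

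We show that the choice of ordering alone reduces $h^{-1}$ to a power of $\log(1/h)$. This holds on every quasi-uniform mesh of a simple polygon, for Dirichlet conditions and edge weights of bounded contrast.

The proof reads a sweep as a random walk, a viewpoint also used for preconditioning in [14]. We first construct a stable averaging recurrence, in which Haar averaging and the interpolation of hierarchical bases [15] are nested inside each other. Every piece of the hierarchy shrinks to a point from time to time, which erases the error stored in it. We then order the mesh so that the sweep carries out this recurrence.

Section II gives the notation and the recurrence. Section III constructs the ordering. Section IV applies it to Algorithm 1, and shows that the gain is impossible for symmetric methods with SSOR inner steps that converge for every $s$.

## II. NOTATION AND PRELIMINARIES

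### A. Meshes

Fix a simple polygon $\Omega$ and a number $\Lambda\ge1$. A *mesh of size* $h\le1/2$ is a subdivision of $\Omega$ into simple polygons, called cells, that meet only in common vertices and edges. Cells have diameter at most $\Lambda h$, and distinct vertices are at least $h$ apart. Each edge has a weight $w_{ij}\in[1,\Lambda]$. The unknowns are the values at the interior vertices, and

$$u^TAu=\sum_{\text{edges }ij}w_{ij}(u_i-u_j)^2,\qquad u=0\text{ on }\partial\Omega.\tag{3}$$

Up to scaling, this includes five-point schemes, and linear finite elements on quasi-uniform, uniformly acute triangulations, with a scalar coefficient bounded above and below.

Positive constants $c,C,\gamma$ depend only on $\Omega$ and $\Lambda$. We put $m=\lceil\log_2(1/h)\rceil$ and write $a\lesssim a'$ for $a\le Cm^\gamma a'$. The symbol $\preceq$ denotes the semidefinite order. Vertex degrees are bounded, so we can fix a proper colouring with boundedly many colours.

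The *ring* is the set of unknowns adjacent to the boundary. An ordering is *admissible* if the ring comes last and every other unknown has a later neighbour. With sums taken over unknowns, the row-sum rule is

$$X_j=a_{jj}-\sum_{i<j}\frac{w_{ij}}{X_i}\sum_{k>i}w_{ik}.\tag{4}$$

**Lemma 1:** For an admissible ordering, $1\le X_i\le a_{ii}$ and $K\preceq A$. Put $p_{ij}=w_{ij}/X_i$ for $j>i$, and

$$f_i=u_i-\sum_{j>i}p_{ij}u_j.\tag{5}$$

Then $u^TKu\ge\|f\|^2$. Moreover $\sum_jp_{ij}\le1$, with equality outside the ring, and $p_{ij}\ge c_0$ for each later neighbour $j$, where $c_0\in(0,1/2]$ is a constant.

**Proof:** Let $\beta_j$ be the total weight joining $j$ to the boundary, and put $\sigma_j=X_j-\sum_{k>j}w_{jk}$. By (4),
$$\sigma_j=\beta_j+\sum_{i<j}w_{ij}\sigma_i/X_i.$$
By induction, $\sigma_j=0$ outside the ring and $\sigma_j\ge1$ on it. Together with (4), this gives the bounds on $X$ and $p$. The matrix $K-A=X-D+LX^{-1}L^T$ has nonnegative off-diagonal entries and zero row sums, so it is negative semidefinite. Finally, $u^TKu=\sum_iX_if_i^2$. ∎

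By (5), $u_i$ is the expected sum of $f$ along the *walk* that starts at $i$ and moves with probabilities $p_{ij}$. It stops with the remaining probability and visits no vertex twice. We use the following consequence.

**(W)** Suppose that every walk from $i$ stays in a set $E$ until it reaches a set $Y$ or stops. Then $u_i$ differs by at most $\sum_{j\in E}|f_j|$ from the expected value of $u$ at the first point of $Y$, a stopped walk counting as zero.

### B. An averaging recurrence

Let $m$ be large and let $T\le2^m$ be a positive integer. Put $\delta=m^{-2}$, $\eta=\delta^2/2$ and $\chi(\theta)=\min\{1,\operatorname{dist}(\theta,\mathbb Z)/\delta\}$. Define

$$r_1=\tfrac12\bigl(1-\delta\chi(\theta-\tfrac12)\bigr)\chi(\theta-\tfrac14),\qquad r_3=\tfrac12\bigl(1-\delta\chi(\theta-\tfrac12)\bigr)\chi(\theta-\tfrac34),\qquad r_2=1-r_1-r_3.$$

These functions have period 1, values in $[0,3/5]$ and Lipschitz constant at most $\delta/\eta$. Each has a zero in every period. Also $r_2\ge\delta\chi(\theta-\frac12)$. With $\bar r_a=\max\{r_a,2^{-m}\}$, we have

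$$\int_0^\Theta\frac{d\theta}{\bar r_a}\le2\Bigl(1+\frac Cm\Bigr)\Theta\quad(a=1,3;\ \Theta>0),\qquad\int_0^1\frac{d\theta}{\bar r_a}\le Cm^2\quad(a=1,2,3).\tag{6}$$

Indeed, for $a=1,3$ we have $r_a\ge(1-\delta)/2$ outside the $\delta$-neighbourhoods of its zeros. Each such neighbourhood contributes $O(\delta m)$, and none meets $[0,1/8]$. The bound for $a=2$ follows from the lower bound on $r_2$.

Consider the ternary tree in which a node $\nu$ has children $\nu1,\nu2,\nu3$, from left to right. Each node is a *ramp* or a *plateau*. The root is a ramp. The *outer* children $\nu1,\nu3$ have the type of $\nu$, and $\nu2$ has the other type.

At each time $t=0,\dots,T$, some nodes are *present*. A present node $\nu$ occupies a real interval of width $\lambda_\nu(t)$. The root is always present and occupies $[-\ell(t),\ell(t)]$, where $\ell(t)=\min\{t,T-t\}/100$.

A present node is *open* if $\lambda_\nu(t)\ge1$, and is a *leaf* otherwise. A *life* of $\nu$ is a maximal interval of times during which it is open. For $t$ in a life, define the phase

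$$\theta_\nu(t)=\eta\sum_{t'}\frac1{\lambda_\nu(t')},$$

where $t'$ runs over the earlier times of that life. The children of $\nu$ are present exactly when $\nu$ is open. They divide its interval in the proportions $r_a(\theta_\nu(t))$.

From left to right, the leaves alternate in type, beginning and ending with ramps. We call plateau leaves *sites* and ramp leaves *gaps*. The position of a site is its left endpoint. We add two *ground* sites at $\pm\ell(t)$, so that each gap lies between two sites.

**Lemma 2:**

(a) Present nodes have depth less than $2m$.

(b) A node that is open at time $t$ is present at times $t\pm1$. From one time to the next, some leaves open into three leaves, some triples of sibling leaves close into one leaf, and the other leaves persist. The endpoints of a node present at both times move by at most $1/50$.

(c) Consecutive sites are at most 2 apart, and a unit interval contains at most $20m$ sites.

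**Proof:** Part (a) follows from $r_a\le3/5$.

An endpoint of a child is a convex combination of the endpoints of its parent $\pi$. In one step the coefficient changes by at most $\delta/\lambda_\pi$. So endpoints move by at most $1/100+2m\delta\le1/50$.

By induction on depth, a node of width at least $3/2$ is therefore open at the adjacent times. The parent of an open node has width at least $5/3$, which gives the first claim of (b). If an open node is a leaf at an adjacent time, its width is below $1.04$, so its children are leaves. This proves (b).

For (c), leaves have width below 1, and at most three open nodes of any one depth meet a unit interval. ∎

Each site carries a value $z$, and ground sites have value 0. The values at time $t$ are obtained from those at time $t-1$ by these rules:

1. A persisting site keeps its value.
2. A site that opens passes its value to both new sites.
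3. A plateau that closes receives the mean of its two old sites.
4. When a gap opens, the new site receives the mean of the two sites that bordered the gap.
5. When a ramp closes, its middle site is discarded.

Afterwards an arbitrary *forcing* $\varphi(e,t)$ is added at each non-ground site $e$. By Lemma 2, a site is within distance 3 of the sites from which it is computed.

Let $\mathcal L_\nu(t)$ be the set of leaves reached from a present node $\nu$ by passing only to outer children. Let $j(e)\ge0$ be the number of steps needed to reach $e$, and put

$$g_\nu(t)=\sum_{e\in\mathcal L_\nu(t)}4^{-j(e)}.$$

Thus $g_\nu=1$ for a leaf, and $g_\nu=(g_{\nu1}+g_{\nu3})/4$ for an open node.

**Lemma 3:** If $I$ is a life of the parent of $\nu$, then $\sum_{t\in I}g_\nu(t)\lesssim1$.

**Proof:** Put $\tau_\nu(I)=\sum_{t\in I}1/\max\{\lambda_\nu(t),1\}$.

Let $\pi$ be open at time $t$, and write $\lambda=\lambda_\pi(t)$ and $\theta=\theta_\pi(t)$. On $[\theta,\theta+\eta/\lambda]$ the function $r_a$ varies by at most $\delta/\lambda$. Hence $\bar r_a\le(1+\delta)\max\{\lambda_{\pi a}(t),1\}/\lambda$ there, and

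$$\frac1{\max\{\lambda_{\pi a}(t),1\}}\le\frac{1+\delta}{\eta}\int_\theta^{\theta+\eta/\lambda}\frac{d\theta'}{\bar r_a(\theta')}.\tag{7}$$

If this phase interval contains a zero of $r_a$, then $\lambda_{\pi a}(t)\le\delta$, so $\pi a$ is a leaf. The phase intervals belonging to one life of $\pi a$ therefore have total length at most 1. By (6) and (7), $\tau_\nu(I)\lesssim1$ whenever $I$ is a life of $\nu$ itself. For the root this follows from a harmonic sum.

Over a life $I$ of $\pi$, the phase intervals fill $[0,\eta\tau_\pi(I)]$. Thus

$$\tau_{\pi a}(I)\le2(1+C/m)\tau_\pi(I)\quad(a=1,3),\qquad\tau_{\pi2}(I)\lesssim1+\tau_\pi(I).\tag{8}$$

We claim that, for every life $I$ of a node $\pi$ of depth $j$,

$$\sum_{t\in I}g_\pi(t)\le(1+C/m)^{2m-j}\tau_\pi(I).$$

We use downward induction on $j$. The interval $I$ splits into lives of $\pi a$ and times at which $\pi a$ is a leaf. At the latter times, $g_{\pi a}=1=1/\max\{\lambda_{\pi a},1\}$. So the induction hypothesis gives

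$$\sum_{t\in I}g_{\pi a}(t)\le(1+C/m)^{2m-j-1}\tau_{\pi a}(I).\tag{9}$$

The recursion for $g$ and the first inequality of (8) now prove the claim. Since $(1+C/m)^{2m}$ is bounded, (8), (9) and $\tau_\pi(I)\lesssim1$ prove the lemma. ∎

For a plateau $\nu$ present throughout a time interval $I$, let $\Phi(\nu,I)$ be the sum of $\varphi(e,t)^2$ over $t\in I$ and all sites $e$ at or below $\nu$. Put

$$\Psi(\nu,I)=\Phi(\nu,I)+\sum\Phi(\nu',I').$$

The last sum is over plateaus $\nu'$ at or below $\nu$, and over their lives $I'$ that meet $I$ but do not contain it.

**Lemma 4:** Let $z(t)$ be the value of the leftmost site of $\nu$. Then $|z(t)-z(t')|^2\lesssim\Psi(\nu,I)$ for $t,t'\in I$. The same holds for the rightmost site.

**Proof:** For any present plateau, define the mean
$$\mu_\nu(t)=\sum_{e\in\mathcal L_\nu(t)}2^{-j(e)}z(e,t).$$
Rules 2 and 3 preserve these means, and rules 4 and 5 do not affect them. So, while $\nu$ remains present,

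$$\mu_\nu(t)-\mu_\nu(t-1)=\sum_{e\in\mathcal L_\nu(t)}2^{-j(e)}\varphi(e,t).\tag{10}$$

Put $\nu_0=\nu$ and $\nu_{j+1}=\nu_j1$. Let $k$ be the first index for which $\nu_k$ is not open throughout $I$. Then $\nu_k$ is present throughout $I$. By (10), Cauchy–Schwarz and Lemma 3,
$$|\mu_{\nu_k}(t)-\mu_{\nu_k}(t')|^2\lesssim\Phi(\nu,I).$$
Also

$$z(t)-\mu_{\nu_k}(t)=\tfrac12\sum_j\bigl(\mu_{\nu_j1}(t)-\mu_{\nu_j3}(t)\bigr),$$

where the sum is over the fewer than $2m$ indices $j\ge k$ for which $\nu_j$ is open at time $t$.

For such an index, the current life $I'$ of $\nu_j$ does not contain $I$. At the start of $I'$, the two outer children receive the same value before forcing. Hence (10), Cauchy–Schwarz and Lemma 3 show that the square of the $j$th term is $\lesssim\Phi(\nu_j,I')$. Summing proves the lemma. ∎

For a present ramp $\nu$, let $J_\nu(t)$ be the value of the first site to its right minus that of the first site to its left.

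**Lemma 5:** There is $\Gamma\ge1$, with $\Gamma\le Cm^\gamma$, such that every forcing satisfies

$$\mathcal E:=\sum_t\sum_{\text{gaps }e}J_e(t)^2\le\Gamma\sum_{t}\sum_{\text{sites }e}\varphi(e,t)^2.$$

**Proof:** For a ramp $\nu$ with parent $\pi$, put $d_\nu=J_\nu-J_\pi/2$ if $\pi$ is a ramp, and $d_\nu=J_\nu$ if $\pi$ is a plateau. The root has $J=0$. So for a gap $e$ we have $J_e=\sum_\nu2^{-j(e)}d_\nu$, summed over the non-root ramps with $e\in\mathcal L_\nu(t)$. Cauchy–Schwarz and Lemma 3 give

$$\mathcal E\le2m\sum_{t,\nu}g_\nu(t)d_\nu(t)^2\lesssim\sum_\nu\sum_I\max_{t\in I}d_\nu(t)^2,\tag{11}$$

where $I$ runs over the lives of the parent $\pi$ of $\nu$.

Suppose $\pi$ is a plateau. Then $d_\nu$ is the difference of end values of $\pi3$ and $\pi1$. At the start of $I$ these agree up to forcing. By Lemma 4,
$$\max_Id_\nu^2\lesssim\Psi(\pi1,I)+\Psi(\pi3,I).$$

Suppose $\pi$ is a ramp. Each of the two sites bordering $\pi$ is a ground site or an end site of a plateau determined by $\pi$ alone. We call these plateaus the *neighbours* of $\pi$. They are children of ancestors of $\pi$, so they are present whenever $\pi$ is.

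Up to sign, $d_\nu$ is an end value of $\pi2$ minus the mean of the two bordering values. Let $I^+$ be $I$ together with the preceding time. By rule 4 and Lemma 4,

$$\max_Id_\nu^2\lesssim\Psi(\pi2,I)+\sum_{\nu'\text{ neighbour of }\pi}\Psi(\nu',I^+).$$

It remains to count how often a given $\varphi(e,t)^2$ occurs in these bounds.

- A plateau is a child or a neighbour of $O(m)$ nodes $\pi$.
- For each $\pi$, a given time lies in at most one of the intervals $I^+$.
- The term belongs to $O(m)$ lives $(\nu',I')$. Such a life enters $\Psi(\nu,I)$ only if $\nu$ is $\nu'$ or an ancestor of it, and $I$ contains an endpoint of $I'$.

So the term occurs $O(m^3)$ times, and (11) gives the result. ∎

## III. CONVERGENCE THEOREMS

**Theorem 1:** For each simple polygon $\Omega$ and each $\Lambda\ge1$ there are $C,\gamma$ with the following property. For every matrix (3) on a mesh of size $h$, there is an admissible ordering such that the matrix $K$ defined by (4) satisfies

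$$K\preceq A\preceq C\log^\gamma(1/h)\,K.$$

In this ordering, every increasing path in the graph of $A$ has at most $Ch^{-1}\log^\gamma(1/h)$ vertices.

**Proof:** By Lemma 1, the spectral bound follows from

$$u^TAu\lesssim\|f\|^2,\tag{12}$$

with $f$ as in (5). If $m$ is bounded, so is $n$, and (W) gives (12) for any admissible ordering. We therefore assume that $m$ is large.

We *list* the unknowns in the reverse of the required order. Thus a walk moves from a vertex to neighbours listed before it, which we call its *sources*. Outside the ring, the probabilities at a vertex depend only on the weights to its sources. They are therefore known as soon as the vertex is listed.

*Step 1: Coordinates.* Put $\varepsilon=1/(2\sqrt\Gamma)$, and let $k_0$ be the least integer with $(1-c_0^2)^{k_0}\le\varepsilon$. Then $k_0=O(\log m)$, so

$$W=20m\cdot2^{k_0+3}\lesssim1.$$

Take a square lattice of spacing 100. Represent position $\xi$ at time $t$ by the point $(100W\xi,\,1000Wt)$. A unit of position then covers $W$ columns, and a time step covers $10W$ rows.

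Let $\Omega'$ be the image of the rhombus $|\xi|\le\ell(t)+10$, $-1000\le t\le T+1000$. Its shape does not depend on $h$ or $T$. Fix a piecewise linear homeomorphism from $\Omega$ to a rhombus of this shape, and rescale it to map onto $\Omega'$. Choose $T=\lfloor c/(Wh)\rfloor$, with $c$ small. The transported cells then have diameter at most 1, and the vertices are separated by a positive constant. A disc of radius $r\ge1$ contains $O(r^2)$ vertices.

For a segment or point $\sigma$, let $V(\sigma)$ be the set of vertices of the cells meeting $\sigma$. This set induces a connected graph and lies within distance 1 of $\sigma$.

*Step 2: Two operations.* First list the ring, one colour at a time. Walks in the ring then have bounded length.

We next draw lattice segments, and list mesh paths beside them. A lattice point is *free* until the drawing touches it. Each operation makes one free point $q$ *active*, and lists a path ending at a chosen vertex $v_q\in V(q)$. The first vertex $y_q$ of this path is the *gate* of $q$. All listed vertices outside the ring will lie within distance 4 of the drawing. In this step, "near" means within distance 10.

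**Copy.** Let $p$ be active and let $q$ be a free lattice neighbour of $p$. Draw $[p,q]$. In $V([p,q])$, take a shortest path from $v_q$ to a vertex that has a listed neighbour. Such a path exists because $v_p\in V([p,q])$. List it backwards. The sources of its first vertex $y_q$ are near $p$. By minimality, each other vertex has just one source, its predecessor.

We also allow a horizontal copy from a boundary point $p$ to the first lattice point $q$ at distance at least 100 from it. In that case the sources of $y_q$ are in the ring.

**Mix.** Let $p_1,p_2$ be active points immediately to the left and right of a free point $o$. Let the point $q$ immediately above $o$ be free. Draw $[p_1,p_2]$ and $[o,q]$.

Among paths of unlisted vertices in $V([p_1,p_2])$, take a shortest one, $\Pi$, that starts at a neighbour of a listed vertex near $p_1$ and ends at a neighbour of a listed vertex near $p_2$. It has no chords, and only its ends have listed neighbours.

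Let $\sigma$ be the segment from $q$ to $o$, prolonged by 3. The curve $\Pi$ stays within distance 2 of $[p_1,p_2]$, so it crosses $\sigma$. Hence $V(\sigma)$ contains a vertex of $\Pi$. In $V(\sigma)$, take a shortest path from $v_q$ to a vertex $y_q$ that has a neighbour $v\in\Pi$.

List $\Pi$ from both ends towards $v$, with $v$ last. Then list the second path from $y_q$ to $v_q$. The points $p_1,p_2,o$ are not used again.

A walk from $y_q$ enters $\Pi$ and leaves through one of its ends. It enters at $v$ with probability at least $c_0$, and from $v$ it takes either direction with probability at least $c_0$. So each end has probability at least $c_0^2$.

As long as a point $p$ is available for use, every walk from a listed vertex near $p$ passes through $y_p$. Indeed, such a vertex lies on the path ending at $v_p$, or on the path of a copy from $p$. In the second case the walk reaches the gate of that copy, whose sources are near $p$ and were listed earlier, and induction applies. The walk stays within a bounded distance of $p$ until it reaches $y_p$.

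Thus, for a copy, the walk from $y_q$ reaches $y_p$. For a mix, it reaches $y_{p_1}$ or $y_{p_2}$, each with probability in $[c_0^2,1-c_0^2]$.

*Step 3: Drawing the recurrence.* Assign the sites at time $t$ to lattice points in the row for that time. Sites with positions in $[j,j+1)$ take, in their order, every $2^{k_0+3}$-th column of that interval. Lemma 2(c) shows that they fit.

Each ground site is activated by a horizontal chain of copies from its side of the boundary. The other sites are activated in the strip between times $t-1$ and $t$, as follows. A *lane* means a chain of copies.

First continue all old sites upwards in lanes. Wherever rule 3 or 4 requires the mean of two consecutive old sites, we approximate it by bisection. Give each lane between these two sites a *weight*: the probability that its walk reaches the gate of the right-hand site. We start with the two lanes of weights 0 and 1.

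Given two lanes whose weights bracket $1/2$, extend them horizontally to the points on either side of a middle column, and mix there. This starts a third lane between them. Keep the pair whose weights still bracket $1/2$, and repeat on a higher row. Each round shrinks the bracket by a factor of at most $1-c_0^2$. After $k_0$ rounds, the last lane has weight within $\varepsilon$ of $1/2$. This uses $O(k_0)$ rows, and that lane is at least four columns from both old sites.

Next stop the lanes that are no longer needed. For each site that opens, start a second lane two columns to its right. The surviving lanes now correspond, in order, to the new non-ground sites. They are at least two columns apart, and each is within $6W$ columns of its target.

Finally, move every lane one column per row towards its target. A lane that starts at column $a$ with target $a'$ is, after $j$ rows, at the median of $a-j$, $a'$ and $a+j$. The median is monotone and commutes with translation, so lanes stay at least two columns apart. All of this fits in the $10W$ rows of the strip.

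*Step 4: The remaining unknowns.* By Lemma 2(c), every point of $\Omega'$ is at distance $\lesssim1$ from a site. Every remaining unknown is therefore at graph distance $\lesssim1$ from the listed set. List these unknowns by increasing graph distance from that set, and by colour at equal distances.

The resulting ordering is admissible. A walk visits $\lesssim1$ of these remaining unknowns, $\lesssim1$ vertices for each strip, and boundedly many ring vertices. This proves the bound on increasing paths.

*Step 5: The estimate.* Fix $u$. For a non-ground site, let $z(e,t)$ be the value of $u$ at its gate. Put $z=0$ at ground sites.

A walk from the gate of a site travels a distance $\lesssim1$ before it reaches the gate of one of the sites from which that site is computed. From a ground site it goes on to the ring and stops, again within distance $\lesssim1$. By (W) and Step 3, the values $z$ satisfy the recurrence of Section II with a forcing such that

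$$|\varphi(e,t)|\le\varepsilon|J|+\sum_{i\text{ at distance}\,\lesssim1\text{ from }(e,t)}|f_i|.$$

Here $J$ is the jump at time $t-1$ across the gap over which the mean is taken. This term is absent if no mean is taken. Each gap is used for at most one mean, so

$$\sum\varphi^2\le2\varepsilon^2\mathcal E+Cm^\gamma\|f\|^2.$$

Since $2\varepsilon^2\Gamma=1/2$, Lemma 5 gives

$$\mathcal E+\sum\varphi^2\lesssim\|f\|^2.\tag{13}$$

By (W) and Step 4, the value of $u$ at any vertex is a convex combination of values $z$ at sites within distance $\lesssim1$, up to a sum of $|f_i|$ over such a neighbourhood. Walks that stop, and boundary vertices, are accounted for by a nearby ground site.

To compare two such sites, follow the later one backwards through the recurrence to the time of the earlier one, and then move along the row. A ground site is followed back through the ground sites on its side. Each backward step moves the position by at most 3 and changes the value by at most $|J|+|\varphi|$.

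Consequently, for every mesh edge $ij$, the difference $|u_i-u_j|$ is at most a constant times the sum of the terms $|J|$, $|\varphi|$ and $|f|$ within distance $\lesssim1$. This sum has $\lesssim1$ terms, and each term serves $\lesssim1$ edges. Cauchy–Schwarz and (13) give (12). ∎

## IV. RELAXATION ITERATION METHODS

We now return to Algorithm 1. Write $\kappa=C\log^\gamma(1/h)>1$ for the bound in Theorem 1.

**Theorem 2:** Let $A$ be as in Theorem 1, with the ordering constructed there. Use the splittings (2) and (4), with $s=1$ and $\omega=1/\kappa$. Then, for every $x_0$,

$$\|x_k-A^{-1}b\|_A\le(1-1/\kappa)^k\,\|x_0-A^{-1}b\|_A.$$

Each iteration takes $O(n)$ operations, and can be carried out in $O(\kappa/h)$ parallel steps.

**Proof:** The matrix $H_1=I-\omega K^{-1}A$ is self-adjoint in the $A$-inner product. By Theorem 1, its eigenvalues lie in $[0,1-1/\kappa]$. The matrices $P$ and $R$ have no nonzero entries outside the pattern of $A$. The depth of a solve with either of them is the length of the longest increasing path. ∎

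The aim in [2] is convergence for every number of inner iterations, and Theorem 2 claims it only for $s=1$. The next result shows that this restriction cannot simply be removed. Its hypothesis covers SSOR applied to a symmetric $M$ with positive diagonal, in any ordering and with any pointwise factors in $(0,2)$. In particular, it covers parallel methods with disjoint blocks and a common $s$.

**Theorem 3:** Let $A$ be any symmetric positive definite matrix, with diagonal $D$. Let $M$ be symmetric, let $P$ be nonsingular and $R=P^T$, and suppose that $X=P+P^T-M$ is a positive diagonal matrix. If, for a fixed $\omega>0$, Algorithm 1 converges for every $s\ge1$, then

$$\rho(H_s)\ge1-8s\sqrt{\lambda_{\min}(D^{-1}A)}\qquad(s\ge1).$$

**Proof:** By diagonal scaling we may assume that $D=I$. Dividing $M,P,X$ by $\omega$ replaces $B_s$ by $\omega B_s$, so we may also assume that $\omega=1$. Put $K=PX^{-1}P^T$. Then $B=K^{-1}$ and

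$$K-M=(P-X)X^{-1}(P-X)^T\succeq0.$$

Convergence gives $B_s\preceq2A^{-1}$ for every $s$. If $M$ were not positive definite, $I-K^{-1}M$ would have an eigenvalue at least 1, and $B_s$ would be unbounded by (1). So $M$ is positive definite, and the eigenvalues of $I-K^{-1}M$ lie in $[0,1)$. It follows that $B_s\preceq sK^{-1}$ and $B_s\to M^{-1}$. In particular, $A\preceq2M$.

Let $\mu=\lambda_{\min}(K^{-1}A)$. Then $K\preceq A/\mu$ and $1-\rho(H_s)\le s\mu$. For every vector $v$,

$$\|X^{1/2}v\|\le\|X^{-1/2}P^Tv\|+\|X^{-1/2}(P-X)^Tv\|\le2(v^TKv)^{1/2}.$$

Hence $X\preceq4A/\mu$.

On the other hand, $P_{ii}\ge M_{ii}/2\ge1/4$ and $1/\mu\ge K_{ii}\ge P_{ii}^2/X_i$. Hence $X\succeq(\mu/16)I$. The two bounds on $X$ give $\mu^2\le64\lambda_{\min}(A)$, which proves the theorem. ∎

For the matrices (3), testing with a Lipschitz bump function gives $\lambda_{\min}(D^{-1}A)\le Ch^2$. A method covered by Theorem 3 therefore needs at least $c/h$ inner sweeps, in the worst case, to halve the error in the $A$-norm. The method of Theorem 2 needs only a power of $\log(1/h)$.

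We have not optimized $C$ or $\gamma$, and we do not claim that the ordering is competitive at practical sizes. Theorem 1 does not cover three dimensions, coefficients of unbounded contrast, or the version of MIC(0) that also updates off-diagonal entries on meshes with triangles.
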